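\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}{\frac1{2\pi}\int_{-\pi}^{\pi}}

\begin{document}

\title{Filtering of sequences with periodically stationary seasonal increments from a finite record with long memory noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

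\begin{abstract}
We consider the filtering problem for a sequence with periodically stationary generalized multiple increments when only $n$ noisy increments are observed. Both the signal and the noise may have fractional orders that depend on the frequency and on the season, and the minimality condition is not imposed. The short memory parts of the spectral densities are assumed to be jointly nondegenerate and of Sobolev smoothness greater than $1/2$, and the coefficients of the estimated functional satisfy a moment condition. We prove that the mean square error exceeds the error for the infinite past by $C+o(1)$ times $n^{-1}$, $n^{-1}\log^2n$ or $n^{2\theta-1}$, according as an explicit index $\theta$ is negative, zero or positive. We also find the leading correction to the spectral characteristic. The constant $C\ge0$ is given by extremal problems for entire functions, which we solve explicitly when the orders do not depend on the season.
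\end{abstract}

\section{Introduction}

Seasonal time series with long memory are often described by an equation
\begin{equation}\label{model0}
(1-B^{s_1})^{b_1}\cdots(1-B^{s_r})^{b_r}\xi(m)=x(m),
\end{equation}
where $B$ is the backward shift, the orders $b_j$ are real and $x(m)$ has short memory (see Hosking \cite{Hos} for fractional differencing). In periodic models the covariances change with the season. Franses and Ooms \cite{FO} allowed the memory order to change as well.

Luz and Moklyachuk \cite{LM20} introduced sequences with periodically stationary generalized multiple (GM) increments. In \cite[Theorem 3.1]{LM21} they gave formulas for the optimal estimate of a functional $A\vec\xi=\sum_{k\ge0}\vec a(k)^\top\vec\xi(-k)$ and for its error $\Delta_\infty$. That theorem requires the whole past of $\vec\xi+\vec\eta$, where $\vec\eta$ is a stationary noise, and a minimality condition. In \cite{LM23} they expressed the solution through canonical factorizations, again for the infinite past.

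For a record of $n$ increments the least error $\Delta_n$ can be computed by matrix inversion (see Bell \cite{Bell} on initial values and McElroy \cite{McE} for matrix formulas). Such formulas do not show how large the loss $\Delta_n-\Delta_\infty$ is.

The corresponding question for one-step prediction has been studied extensively; see the survey by Babayan and Ginovyan \cite{BG}. For moving averages with unit roots $\tau$ of multiplicities $m_\tau$, the relative loss is asymptotic to $n^{-1}\sum m_\tau^2$. Burnol \cite{Bur} derived this by the method of Grenander and Rosenblatt \cite{GR} and extended it to polynomial targets. Inoue \cite{In} obtained the relative loss $d^2/n$ for fractional ARIMA sequences. Inoue, Kasahara and Pourahmadi \cite{IKP} treated vector sequences with a common order $|d|<1/2$, and Chigansky and Kleptsyna \cite{CK} treated fractional Gaussian noise. For scalar densities with several singularities see Deift, Its and Krasovsky \cite{DIK}.

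Less is known about filtering. Yang \cite{Yang} considered a stationary sequence with memory $d\in(0,1/2)$ and a target filter with $\sum(1+|k|)^d|h_k|<\infty$. He bounded the loss by $O(n^{-2d})$ and left the optimal bound open. Adenstedt \cite{Ad} found the asymptotic error of the best linear unbiased estimate of a constant in long memory noise, which is the filtering problem for a signal with zero increments.

In this article we extend Theorem 3.1 of \cite{LM21} to finite records without the minimality condition, and we determine the loss for multi-seasonal fractional signal and noise. The assumptions for the asymptotic result are the regularity condition (F) of Section 2 and the moment condition \eqref{mom}. In contrast to one-step prediction, the rate itself depends on the memory orders. For instance, let the signal and the noise be fractionally integrated white noises of orders $b<3/2$ and $c\in(0,1/2)$, and let $\xi(0)$ be estimated using first differences. Then the loss behaves as follows (Example \ref{ex}):
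\[
\begin{array}{c|c|c|c|c}
b\le c&c<b<2c&b=2c&b>2c,\ b\ne1&b=1\\ \hline
n^{2c-1}&n^{4c-2b-1}&n^{-1}\log^2n&n^{-1}&n^{4c-3}
\end{array}
\]
We compute all five constants. They are positive, except possibly the fourth. For $b<c$ the first is Adenstedt's constant, and the fourth has the form found by Burnol for integer orders. We know of no earlier result on the intermediate regimes. The minimax theorems of \cite{LM21} are not addressed here.

The proof reduces the problem to an extremal problem for entire functions at each singular frequency. Limits of this kind are familiar in approximation theory (see Levin and Lubinsky \cite{LL}), and turning an entire function into a polynomial by periodization goes back to Levitan (see \cite{Akh}). As in \cite{GR,Bur}, the lower bound comes from vectors that are exactly orthogonal to the observations.

Section 2 describes the sequences and their spectral densities. Section 3 contains the solution of the filtering problem and the main result, Theorem \ref{main}. Section 4 gives explicit formulas for two classes of densities. The proofs are collected in the Appendix.

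\section{Stochastic sequences with periodically stationary GM increments}

\subsection{Notations and definitions}

All stochastic sequences are real and have finite second moments. Fix positive integers $\mu_j,s_j$ and integers $d_j\ge0$, and put
\[
\chi(z)=\prod_{j=1}^r(1-z^{\mu_js_j})^{d_j},\qquad d=d_1+\dots+d_r,\qquad n_\chi=\deg\chi .
\]
The stationary case $\chi=1$ is allowed.

\begin{defn}
A sequence $\vec\xi(m)$ in $\mathbb R^T$ has \emph{stationary GM increments} if $\chi(B)\vec\xi(m)$ is wide sense stationary. A scalar sequence $\xi(m)$ has \emph{periodically stationary GM increments} with period $T$ if this holds for the vector sequence
\begin{equation}\label{block}
\xi_p(m)=\xi(mT-p+1),\qquad p=1,\dots,T.
\end{equation}
\end{defn}

This is the definition of \cite{LM20,LM21}, required only for the step $\overline\mu$ in use. Let $\vec\eta$ be a stationary noise uncorrelated with $\chi(B)\vec\xi$. We suppose that $\chi(B)\vec\xi$ and $\vec\eta$ are centred and have spectral densities $f_\chi$ and $g$. In the notation of \cite{LM21}, $f_\chi=|\chi|^2|\beta^{(d)}|^{-2}f$. Put $\vec\zeta=\vec\xi+\vec\eta$ and $\vec Y=\chi(B)\vec\zeta$. Then
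\[
\mathsf E\,\vec Y(m+k)\vec Y(m)^\top=\ip e^{ik\lambda}w\,d\lambda,\qquad w=f_\chi+|\chi|^2g .
\]
We regard densities as functions of $z=e^{i\lambda}$. For $h(z)=\sum_{k\ge0}h_kz^k$ write $h[\vec Y]=\sum_kh_k^\top\vec Y(-k)$, so that $\mathsf E|h[\vec Y]|^2=\ip h^*wh\,d\lambda$.

The Euclidean norm is $|\cdot|$, and $\|F\|^2=\ip|F|^2d\lambda$. The projection of $L^2$ onto the Hardy space $H^2$ is $P_+$, and $\Pn$ is the space of vector polynomials of degree less than $n$. For a function with Fourier coefficients $F_k$ put
\[
F^{[n]}=\sum_{|k|<n}F_kz^k,\qquad t_n(F)=\|F-F^{[n]}\| .
\]
Powers and logarithms have their principal values, and $(a)_k=a(a+1)\cdots(a+k-1)$.

Let $\W$ be the class of functions with $t_n(F)=O(n^{-1/2-\eps})$ for some $\eps>0$, and let $\W_+=\W\cap H^2$. The class $\W$ is the union of the $L^2$-Sobolev spaces $W^s$, $s>1/2$. It contains all functions that are H\"older continuous with an exponent greater than $1/2$. We use the following standard facts.
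\begin{itemize}
\item For $s>1/2$, $W^s$ is an algebra of H\"older continuous functions with absolutely convergent Fourier series. It contains the reciprocals of its zero-free elements.
\item For $0<s<1$, $t_n(F)=O(n^{-s})$ if and only if $\|F(e^{it}\cdot)-F\|=O(|t|^s)$.
\item If $\log\det w\in L^1$, then $w=\Phi^*\Phi$ with an outer matrix function $\Phi\in H^2$, and $\bigcup_n\Phi\Pn$ is dense in $H^2$ (Wiener and Masani \cite{WM}).
\end{itemize}

\subsection{Fractional signal and fractional noise}

Let $\M$ be a finite nonempty subset of the unit circle that contains the zeros of $\chi$. Let $m_\tau\ge0$ be the multiplicity of $\tau\in\M$ as a zero of $\chi$, and let $\ell_\tau(z)=1-\bar\tau z$. For a family $b$ of real diagonal matrices $b_\tau=\diag(b_{\tau1},\dots,b_{\tau T})$ put
\[
\Lambda_b(z)=\prod_{\tau\in\M}\ell_\tau(z)^{b_\tau},\qquad
\Lambda_b^\tau=\prod_{\tau'\ne\tau}\ell_{\tau'}(\tau)^{b_{\tau'}} .
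\]
In particular $\Lambda_m=\chi I$. Given the orders $b$ of the signal and $c$ of the noise, define
\[
\varrho_{\tau p}=\max(b_{\tau p},c_{\tau p}),\qquad \alpha_{\tau p}=m_\tau-\varrho_{\tau p}.
\]

\begin{defn}
The densities satisfy \emph{condition} (F) if
\[
f_\chi=\Lambda_{m-b}^*\tilde f\Lambda_{m-b},\qquad g=\Lambda_{-c}^*\tilde g\Lambda_{-c},\qquad b_{\tau p}<m_\tau+\tfrac12,\quad c_{\tau p}<\tfrac12,
\]
where $\tilde f,\tilde g\in\W$ are nonnegative definite and
\[
w_0=\Lambda_{\varrho-b}^*\tilde f\Lambda_{\varrho-b}+\Lambda_{\varrho-c}^*\tilde g\Lambda_{\varrho-c}
\]
is positive definite at every point of the circle.
\end{defn}

The bounds on the orders make the densities integrable and give $\alpha_{\tau p}>-1/2$. The condition on $w_0$ holds whenever $\tilde f$ and $\tilde g$ are positive definite, because $\Lambda_{\varrho-b}$ and $\Lambda_{\varrho-c}$ have no common null vector. For equation \eqref{model0} one has $b_\tau=\sum_{j:\,\tau^{s_j}=1}b_j$. Thus (F) includes the fractional model of \cite[Theorem 2.2]{LM21} when its short memory density is in $\W$. It also allows fractional noise and orders that depend on the season $p$.

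\begin{lemma}\label{fact}
Under (F), the outer factor of $w$ is $\Phi=\Phi_0\Lambda_\alpha$, where $\Phi_0^*\Phi_0=w_0$ and $\Phi_0^{\pm1}\in\W_+$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Projection method of filtering from a finite record}

\subsection{Filtering of vector-valued sequences}

\textbf{Filtering problem.} We estimate $A\vec\xi=\sum_{k\ge0}\vec a(k)^\top\vec\xi(-k)$, with real coefficients, from the values $\vec\zeta(-k)$, $0\le k<n+n_\chi$. These values determine $n$ increments. Put $A(z)=\sum_k\vec a(k)z^k$, with components $A_q(z)$, and suppose that
\begin{equation}\label{mom}
\sum_{k\ge0}(k+1)^{d+1}|\vec a(k)|<\infty .
\end{equation}
Every finite functional satisfies this condition. We show in the Appendix that under \eqref{mom} the series $A\vec\xi$ converges in mean square and
\begin{equation}\label{div}
A=A^{(0)}+\chi A^{(1)},\qquad \deg A^{(0)}<n_\chi,\qquad \sum_k(k+1)|(A^{(1)})_k|<\infty .
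\end{equation}

As in \cite{LM21}, nothing is assumed about the initial values of $\vec\xi$. We therefore admit those linear estimates whose error does not change when a solution of $\chi(B)\vec x=0$ is added to $\vec\xi$. They are exactly the estimates
\begin{equation}\label{est}
\widehat A\vec\xi=A\vec\zeta-h[\vec Y],\qquad h\in A^{(1)}+\Pn .
\end{equation}
Let $\Delta_n$ be the least mean square error and $h_n$ the optimal function, which we call the spectral characteristic.

For $n=\infty$ the term $h[\vec Y]$ ranges over the closed span of the past increments, and the error is $h[\vec Y]-A\vec\eta$. This is the problem of \cite{LM21}, where the characteristic is written as $h_\infty(e^{-i\lambda})\chi(e^{-i\lambda})/\beta^{(d)}(i\lambda)$.

Denote by $\Pi_n$ the projection of $L^2$ onto the orthogonal complement of $\Phi\Pn$.

\begin{thm}\label{exact}
Let $\log\det w\in L^1$ and $\sum_k|\vec a(k)|<\infty$. Then $v=\bar\chi(\Phi^*)^{-1}gA$ belongs to $L^2$. With $u=P_+v$,
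\[
h_\infty=\Phi^{-1}u,\qquad \Delta_\infty=\ip A^*gA\,d\lambda-\|u\|^2 .
\]
If \eqref{mom} holds, then for every $n$
\begin{equation}\label{loss}
\Phi(h_\infty-h_n)=\Pi_n(u-\Phi A^{(1)}),\qquad \Delta_n=\Delta_\infty+\|\Pi_n(u-\Phi A^{(1)})\|^2,
\end{equation}
and $\Delta_n$ decreases to $\Delta_\infty$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

Theorem \ref{exact} is the classical Wiener--Hopf argument (compare \cite[Theorem 3]{LM23}). It is the starting point for the asymptotic analysis.

\begin{rem}
The minimality condition of \cite{LM21} is $\Tr w^{-1}\in L^1$. It implies $\log\det w\in L^1$, and under (F) it holds only if all $\alpha_{\tau p}<1/2$.

It also excludes every step $\overline\mu\ne\overline1$ in the setting of \cite{LM21}. There $w=|\psi|^2w_1$, where $w_1\in L^1$ is the density for the unit step and $\psi$ is a polynomial with a zero on the circle. Since $|\psi|^{-1}\le(\Tr w^{-1})^{1/2}(\Tr w_1)^{1/2}$ and $1/\psi\notin L^1$, minimality fails. The results below hold for all steps.
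\end{rem}

We now introduce the quantities that govern the loss. Assume (F) and put $G_\tau=w_0(\tau)$.

\emph{The index.} Call a pair $(\tau,q)$ \emph{exchanged} if $m_\tau=0$ and $c_{\tau q}>b_{\tau q}$. At such a pair the signal and the noise exchange roles. There are no such pairs when $\M$ is the zero set of $\chi$. Take $(\kappa,\Sigma)=(b,-\tilde f)$ if $(\tau,q)$ is exchanged and $(\kappa,\Sigma)=(c,\tilde g)$ otherwise, and put
\[
\gamma_{\tau q}=\kappa_{\tau q},\qquad
\theta_{\tau pq}=\kappa_{\tau p}+\kappa_{\tau q}-\varrho_{\tau p},\qquad
S_{\tau pq}=\big[(\Lambda^\tau_{\varrho-\kappa})^*\,\Sigma(\tau)\,\Lambda^\tau_{-\kappa}\big]_{pq}.
\]
Note that $\theta_{\tau pq}\le\gamma_{\tau q}<1/2$. The index is
\begin{equation}\label{index}
\theta=\max\{\theta_{\tau pq}:\ \gamma_{\tau q}>0,\ A_q\not\equiv0\},\qquad \max\emptyset=-\infty .
\end{equation}

\emph{The amplitudes.} Fix an integer $J$ larger than all the numbers $m_\tau$, $\varrho_{\tau p}$ and $|\alpha_{\tau p}|+1$. Choose a diagonal polynomial matrix $X$ whose entry $X_q$ is congruent modulo $\ell_\tau^J$ to $1$ if $(\tau,q)$ is exchanged and to $0$ otherwise. Then $\chi$ divides $X$. Put
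\[
u^\circ=u-\Phi\chi^{-1}XA .
\]
If no pair is exchanged, we take $X=0$ and $u^\circ=u$. For $\theta<0$ we shall see that $u^\circ$ is continuous, and we put $y_\tau=\Phi_0(\tau)^{-1}u^\circ(\tau)$. For $\theta\ge0$ we define $y_\tau\in\mathbb C^T$ by
\begin{equation}\label{ampl}
(G_\tau y_\tau)_p=\sum_{q:\ \gamma_{\tau q}>0,\ \theta_{\tau pq}=\theta}\frac{\sin\pi\gamma_{\tau q}}{\pi}\,S_{\tau pq}A_q(\tau).
\end{equation}

\emph{The local problem.} Let $\mathcal E$ be the space of functions $F(x)=\int e^{itx}\phi(t)\,dt$, where $\phi$ is a distribution supported in $[0,1]$. We call the support of $\phi$ the spectrum of $F$. For $0\le\vartheta<1/2$ put
\begin{equation}\label{Q}
Q_\tau(y)=\inf_{F\in\mathcal E^T}\frac1{2\pi}\int_{\mathbb R}\Big|G_\tau^{1/2}\big((-ix)^{-\vartheta}y-(-ix)^{\alpha_\tau}F(x)\big)\Big|^2dx .
\end{equation}
For a number $a>-1/2$ define
\begin{align}
\Omega(a,\vartheta)&=\frac1{1-2\vartheta}\left[\frac{\Gamma(1+a-\vartheta)}{\Gamma(1-\vartheta)\Gamma(a+\vartheta)}\right]^2,\label{Om}\\
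E_{a,\vartheta}(x)&=\frac{\Gamma(1+a-\vartheta)\Gamma(1+a)}{\Gamma(1-\vartheta)\Gamma(1+2a)}\sum_{j\ge0}\frac{(a+1)_j(a+\vartheta)_j}{(2a+1)_j\Gamma(a+\vartheta+j+1)}\frac{(ix)^j}{j!}.\label{E}
\end{align}
Thus $\Omega(a,0)=a^2$, and $\Omega(a,\vartheta)=0$ only if $a+\vartheta=0$.

\begin{lemma}\label{local}
1. The infimum \eqref{Q} is finite and is attained at a unique function $F=E_\tau y$, where the matrix function $E_\tau$ does not depend on $y$.

2. If $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $G_\tau$, then
\[
\lambda_{\min}\sum_p\Omega(\alpha_{\tau p},\vartheta)|y_p|^2\le Q_\tau(y)\le\lambda_{\max}\sum_p\Omega(\alpha_{\tau p},\vartheta)|y_p|^2 .
\]
If $G_\tau$ commutes with $\alpha_\tau$, then $E_\tau=\diag(E_{\alpha_{\tau p},\vartheta})$ and
\[
Q_\tau(y)=\sum_p\Omega(\alpha_{\tau p},\vartheta)\,|(G_\tau^{1/2}y)_p|^2 .
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

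With $\arg$ taking values in $[-\pi,\pi)$, put
\begin{equation}\label{en}
\begin{aligned}
R_\tau(x)&=(-ix)^{-\vartheta}I-(-ix)^{\alpha_\tau}E_\tau(x),\\
e_n(z)&=\sum_{\tau\in\M}\Phi_0(\tau)R_\tau\big(n\arg(\bar\tau z)\big)y_\tau .
\end{aligned}
\end{equation}

\begin{thm}\label{main}
Let conditions (F) and \eqref{mom} hold. Put $\vartheta=\max(\theta,0)$ and
\[
L_n=\begin{cases}1,&\theta<0,\\ \log n,&\theta=0,\\ \pi n^\theta/\sin\pi\theta,&\theta>0.\end{cases}
\]
Then, as $n\to\infty$, the mean square error and the spectral characteristic satisfy
\begin{gather}
\Delta_n=\Delta_\infty+\frac{L_n^2}{n}\Big(\sum_{\tau\in\M}Q_\tau(y_\tau)+o(1)\Big),\label{mainerr}\\
\big\|\Phi(h_\infty-h_n)-L_ne_n\big\|=o\big(L_nn^{-1/2}\big).\label{mainchar}
\end{gather}
The sum in \eqref{mainerr} is positive if and only if $(\alpha_\tau+\vartheta I)y_\tau\ne0$ for some $\tau$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

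For $\theta\ge0$ the constant depends only on the orders and on the values of $\tilde f$, $\tilde g$ and $A$ on $\M$. No spectral factorization is needed to define it.

\begin{rem}
The class $\W$ cannot be replaced by the H\"older class of exponent $1/2$. Take $T=1$, $\chi=1-z$, $A=1$, a small constant $g>0$, and
\[
1/\Phi=1+\tfrac1{10}\sum_{j\ge0}2^{-j/2}z^{2^j},\qquad f_\chi=|\Phi|^2-g|\chi|^2 .
\]
The density $f_\chi$ is positive and H\"older continuous with exponent $1/2$. Here $\alpha=0$ and $\theta=-\infty$, so \eqref{mainerr} would give a loss $o(1/n)$. But $u=g$, and by \eqref{loss} the loss is of the order $t_n(1/\Phi)^2\asymp1/n$.
\end{rem}

\subsection{Filtering of sequences with periodically stationary increments}

Let a scalar sequence $\xi$ have periodically stationary GM increments, and let the noise $\eta$ be periodically stationary with the same period. Under \eqref{block}, the functional $A\xi=\sum_ka(k)\xi(-k)$ becomes $A\vec\xi$ with $a_p(k)=a(kT+p-1)$. Let $\Delta^{(M)}$ be the least error among linear estimates based on the last $M$ values of $\xi+\eta$ whose error does not depend on added solutions of $\chi(B^T)x=0$.

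\begin{cor}
If the vector sequences and coefficients satisfy (F) and \eqref{mom}, then $\Delta^{(M)}$ has the expansion \eqref{mainerr} with $n$ replaced by $M/T$, as $M\to\infty$.
\end{cor}
\begin{proof}
For $n=\lfloor M/T\rfloor-n_\chi$ we have $\Delta_{n+1}\le\Delta^{(M)}\le\Delta_n$.
\end{proof}

\section{Explicit formulas for particular classes of densities}

\subsection{Orders common to all seasons}

Suppose that $b_\tau$ and $c_\tau$ are scalars, as the signal orders are in \cite{LM21}, and that $A\not\equiv0$. Then
\[
\gamma_\tau=\begin{cases}c_\tau,&m_\tau\ge1,\\ \min(b_\tau,c_\tau),&m_\tau=0,\end{cases}
\qquad \theta=\max\{2\gamma_\tau-\varrho_\tau:\ \gamma_\tau>0\}.
\]
Let $\M_\theta$ be the set of points with $\gamma_\tau>0$ at which this maximum is attained. Put
\[
U_\tau=\lim_{z\to\tau}|\ell_\tau|^{2\varrho_\tau}|\chi|^{-2}w,\qquad V_\tau=\lim_{z\to\tau}|\ell_\tau|^{2\gamma_\tau}g,
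\]
where $g$ is replaced by $|\chi|^{-2}f_\chi$ if $m_\tau=0$ and $c_\tau>b_\tau$. Finally, let
\[
N_\tau=\frac{\sin^2\pi\gamma_\tau}{\pi^2}\,A(\tau)^*V_\tau U_\tau^{-1}V_\tau A(\tau).
\]

\begin{thm}\label{common}
Let (F) and \eqref{mom} hold with scalar orders. Then $\Delta_n-\Delta_\infty$ equals
\begin{align*}
&\frac1n\Big(\sum_{\tau\in\M}\alpha_\tau^2|u^\circ(\tau)|^2+o(1)\Big)&&\text{if }\theta<0,\\
&\frac{\log^2n}{n}\Big(\sum_{\tau\in\M_\theta}\alpha_\tau^2N_\tau+o(1)\Big)&&\text{if }\theta=0,\\
&\frac{n^{2\theta-1}}{1-2\theta}\Big(\sum_{\tau\in\M_\theta}\Big[\frac{\Gamma(\theta)\Gamma(1+\alpha_\tau-\theta)}{\Gamma(\alpha_\tau+\theta)}\Big]^2N_\tau+o(1)\Big)&&\text{if }\theta>0.
\end{align*}
In the last two sums, a term vanishes only if $V_\tau A(\tau)=0$, or if $m_\tau=0$ and $b_\tau=c_\tau$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\subsection{Exactly differenced signal in fractional noise}

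If all $\alpha_\tau=0$ and $\theta<0$, Theorem \ref{common} gives only $o(1/n)$. This happens for a seasonal ARIMA signal that is differenced exactly. For smooth data the rate can again be found.

\begin{thm}\label{arima}
Let (F) hold with $\tilde f,\tilde g\in C^\infty$, and let $\M$ be the zero set of $\chi$. Suppose that $b_\tau=m_\tau$, and that the orders $c_\tau\in[0,1/2)$ are scalars, not all zero. Let $A$ be a nonzero polynomial. Then $\theta=\max\{2c_\tau-m_\tau:c_\tau>0\}$ is negative, and
\[
\Delta_n-\Delta_\infty=\frac{\Gamma(1-\theta)^2}{1-2\theta}\,n^{2\theta-1}\Big(\sum_{\tau\in\M_\theta}N_\tau+o(1)\Big).
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{exmp}\label{ex}
Let $T=1$, $\chi=1-z$, $A\xi=\xi(0)$ and
\[
f_\chi=\sigma_\xi^2|1-z|^{2-2b},\qquad g=\sigma_\eta^2|1-z|^{-2c},\qquad b<\tfrac32,\quad0<c<\tfrac12,
\]
with $\sigma_\xi,\sigma_\eta>0$. The number $U=U_1$ equals $\sigma_\eta^2$, $\sigma_\xi^2+\sigma_\eta^2$ or $\sigma_\xi^2$ for $b<c$, $b=c$ or $b>c$, respectively. Put $N=\sigma_\eta^4\sin^2(\pi c)/(\pi^2U)$. Then
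\[
\Delta_n-\Delta_\infty\sim
\begin{cases}
\dfrac{\sigma_\eta^4}{U}\,\dfrac{\Gamma(1-2c)\Gamma(2-2c)}{\Gamma(1-c)^2}\;n^{2c-1},&b\le c,\\[2.5ex]
\dfrac{N}{1-4c+2b}\Big[\dfrac{\Gamma(2c-b)\Gamma(2-2c)}{\Gamma(1+2c-2b)}\Big]^2n^{4c-2b-1},&c<b<2c,\\[2.5ex]
N(1-2c)^2\,n^{-1}\log^2n,&b=2c,\\[1ex]
N\,\Gamma(2-2c)^2(3-4c)^{-1}\,n^{4c-3},&b=1.
\end{cases}
\]
For $b>2c$ we have $n(\Delta_n-\Delta_\infty)\to(1-b)^2|u(1)|^2$. Condition (F) also allows $\sigma_\xi=0$ with $b=c$. The signal is then an unknown constant, and the first line is Adenstedt's formula \cite{Ad}.
\end{exmp}

\section*{Appendix}

The letters $C$ and $\eps$ denote positive constants that may change. For functions on the circle, the symbols $O$ and $o$ refer to the norm $\|\cdot\|$.

We use the classical formula (see \cite[Chapter 6]{BS}), valid for $\beta-\gamma>-1$ and $k\in\mathbb Z$,
\begin{equation}\label{beta}
\big((1-\bar z)^{\beta}(1-z)^{-\gamma}\big)_k=\frac{(-1)^k\,\Gamma(1+\beta-\gamma)}{\Gamma(1-\gamma-k)\Gamma(1+\beta+k)} .
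\end{equation}
Put $\delta=\gamma-\beta$. By the reflection and Stirling formulas, these coefficients are $O(|k|^{\delta-1})$ as $|k|\to\infty$. As $k\to+\infty$ they equal
\begin{equation}\label{betaas}
\frac{\sin\pi\gamma}{\pi}\,\Gamma(1-\delta)\,k^{\delta-1}\big(1+O(1/k)\big).
\end{equation}
In particular, the function in \eqref{beta} belongs to $\W$ if $\delta<0$, and $\ell_\tau^a\in\W_+$ for all $a\ge0$.

\medskip
\noindent\emph{Proof of Lemma \ref{fact}.}
We have $w=\Lambda_\alpha^*w_0\Lambda_\alpha$, where $\Lambda_\alpha\in H^2$ is outer and $w_0\in\W$. Since $w_0^{\pm1}$ are bounded, the outer factor of $w_0$ satisfies $\Phi_0^{\pm1}\in H^\infty$. In the identity $\Phi_0=(\Phi_0^{-1})^*w_0$ the first factor has no coefficients of positive index. So the coefficients of $\Phi_0$ of index at least $n$ involve only those of $w_0$ of index at least $n$. Therefore
\begin{equation}\label{tailfact}
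t_n(\Phi_0)\le C\,t_n(w_0).
\end{equation}
Hence $\Phi_0\in\W_+$, and then $\Phi_0^{-1}\in\W_+$. \hfill$\square$

\medskip
\noindent\emph{Proof of \eqref{div}, \eqref{est} and Theorem \ref{exact}.}
Divide with remainder: $z^k=r_k+\chi q_k$. The zeros of $\chi$ lie on the circle and have multiplicity at most $d$. For $d\ge1$, the $j$th coefficient of the expansion of $1/\chi$ at infinity is therefore $O(j^{d-1})$. Thus the coefficients of $q_k$ and $r_k$ have absolute sums $O((k+1)^d)$, and this is also true for $d=0$.

Summing against $\vec a(k)$ gives \eqref{div}. It also gives the mean square convergent representation $A\vec\xi=A^{(0)}[\vec\xi\,]+A^{(1)}[\chi(B)\vec\xi\,]$.

Consider an estimate $\Psi[\vec\zeta\,]$ with $\deg\Psi<n+n_\chi$. It is admissible if and only if $\Psi-A^{(0)}$ annihilates all solutions of $\chi(B)\vec x=0$, that is, if and only if $\chi$ divides $\Psi-A^{(0)}$. This means that $\Psi=A-\chi h$ with $h\in A^{(1)}+\Pn$, which is \eqref{est}. The error is $h[\vec Y]-A\vec\eta$.

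Since $|\chi|^2g\le w$, we have $|v|^2=|\chi|^2A^*gw^{-1}gA\le A^*gA$, and so $v\in L^2$. The covariance of $A\vec\eta$ and $h[\vec Y]$ is
\[
\ip(\chi h)^*gA\,d\lambda=\langle v,\Phi h\rangle=\langle u,\Phi h\rangle .
\]
Consequently
\[
\mathsf E\big|A\vec\eta-h[\vec Y]\big|^2=\ip A^*gA\,d\lambda-\|u\|^2+\|u-\Phi h\|^2 .
\]
Minimizing over $h\in A^{(1)}+\Pn$ gives \eqref{loss}. The remaining assertions follow from the density of $\bigcup_n\Phi\Pn$ in $H^2$. \hfill$\square$

\medskip
\noindent\emph{Proof of Lemma \ref{local}, part 1.}
Fix a Schwartz function $\sigma\in\mathcal E$ with $\sigma(0)=1$, and let $a>-1/2$.

First we show that $\mathcal B_a=\{F\in\mathcal E:|x|^aF\in L^2(\mathbb R)\}$ is complete in the weighted norm. For $F\in\mathcal E$, the product $\sigma F$ is a Schwartz function with spectrum in $[0,2]$. Hence $\sup|\sigma F|^2\le\pi^{-1}\int|\sigma F|^2$. Choose $x_0\in(0,\pi/4]$ with $|\sigma|\ge1/2$ on $[-x_0,x_0]$. This interval carries at most half of $\int|\sigma F|^2$, so
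\[
\sup_{|x|\le x_0}|F|^2\le\frac8\pi\int_{|x|>x_0}|\sigma F|^2dx\le C\int|x|^{2a}|F|^2dx .
\]
A Cauchy sequence in $\mathcal B_a$ therefore converges to its weighted $L^2$ limit also as a sequence of tempered distributions. The limit has spectrum in $[0,1]$, so it lies in $\mathcal B_a$.

Next we show that the infimum is finite. For $x\ne0$, the function $(-ix)^{-a-\vartheta}$ is the Fourier transform of the distribution $t_+^{a+\vartheta-1}/\Gamma(a+\vartheta)$, defined by analytic continuation in the exponent. Multiply this distribution by a smooth function that equals $1$ near $0$ and vanishes for $t\ge1$. Let $F\in\mathcal E$ be the transform of the product. The discarded part is smooth, and all its derivatives of high order are integrable. So $(-ix)^{-a-\vartheta}-F$ decreases faster than any power at infinity. Since $a>-1/2$ and $\vartheta<1/2$, it follows that $(-ix)^{-\vartheta}-(-ix)^aF\in L^2(\mathbb R)$.

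Apply these two facts to each coordinate. They show that \eqref{Q} is the problem of finding the shortest vector in a nonempty closed affine subspace of a Hilbert space. The minimizer is unique and linear in $y$. It is characterized by $R_\tau\in L^2(\mathbb R)$ and
\begin{equation}\label{orth}
\int_{\mathbb R}R_\tau(x)^*G_\tau(-ix)^{\alpha_\tau}F(x)\,dx=0\qquad\text{whenever }F_p\in\mathcal B_{\alpha_{\tau p}}\text{ for all }p .
\end{equation}
This proves part 1. \hfill$\square$

\medskip
Part 2 is proved after the next two lemmas, which do not use it.

\begin{alem}\label{prod}
Let $\rho\in\W$ and $\rho(\tau)=0$. Let $k=\overline{\ell_\tau^{\,\beta}}\,\ell_\tau^{-\gamma}$ with $\delta=\gamma-\beta\in[0,1/2)$. Then $t_n(\rho k)=O(n^{\delta-1/2-\eps})$ for some $\eps>0$.
\end{alem}

\begin{proof}
Use the variable $x=\arg(\bar\tau z)$, and let $\nabla_t$ be the difference with a small step $t>0$. For some $\eps\in(0,1/2)$ we have $|\rho|\le C|x|^\eps$ and $\|\nabla_t\rho\|\le Ct^{1/2+\eps}$. Also $|k|\le C|x|^{-\delta}$ and $|k'|\le C|x|^{-\delta-1}$.

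The integral of $|\nabla_t(\rho k)|^2$ over $|x|\le2t$ is $O(t^{1+2\eps-2\delta})$. For $|x|>2t$,
\[
|\nabla_t(\rho k)|\le Ct^{-\delta}|\nabla_t\rho|+Ct|x|^{\eps-\delta-1},
\]
and the same bound for the integral follows. Thus $\|\nabla_t(\rho k)\|=O(t^{1/2+\eps-\delta})$.
\end{proof}

\begin{alem}\label{transfer}
Let $\Phi=\Phi_0\Lambda_\alpha$, where $\Phi_0^{\pm1}\in\W_+$ and all $\alpha_{\tau p}>-1/2$. Put $G_\tau=\Phi_0(\tau)^*\Phi_0(\tau)$. Suppose that $\varphi\in H^2$ and the vectors $y_\tau$ satisfy one of the following conditions.
\begin{enumerate}
\item[(i)] $\varphi\in\W_+$ and $\varphi(\tau)=\Phi_0(\tau)y_\tau$. In this case put $\vartheta=0$, $\nu_n=1$.
\item[(ii)] $\varphi-\sum_\tau\log(1/\ell_\tau)\Phi_0(\tau)y_\tau\in\W_+$. In this case put $\vartheta=0$, $\nu_n=\log n$.
\item[(iii)] $t_n\big(\varphi-\sum_\tau\ell_\tau^{-\vartheta}\Phi_0(\tau)y_\tau\big)=O(n^{\vartheta-1/2-\eps})$ with $0<\vartheta<1/2$. In this case put $\nu_n=n^\vartheta$.
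\end{enumerate}
Then, with $e_n$ given by \eqref{en},
\[
\nu_n^{-1}\Pi_n\varphi=e_n+o(n^{-1/2}),\qquad n\|e_n\|^2\to\sum_\tau Q_\tau(y_\tau).
\]
\end{alem}

\begin{proof}
Since $R_\tau\in L^2(\mathbb R)$, the term of $e_n$ with index $\tau$ has squared norm $(Q_\tau(y_\tau)+o(1))/n$. Outside any fixed neighbourhood of $\tau$ its norm is $o(n^{-1/2})$. This gives the second assertion.

For the first assertion we show that, up to $o(n^{-1/2})$, the function $e_n$ is orthogonal to $\Phi\Pn$ and congruent to $\varphi/\nu_n$ modulo $\Phi\Pn$.

\smallskip
\emph{Step 1. Periodization.} For a function $F$ on the line put
\[
(\Per_\tau F)(\tau e^{ix})=\sum_{j\in\mathbb Z}F(x+2\pi j).
\]
Periodic factors can be moved through $\Per_\tau$. If $F$ is a Schwartz function with spectrum in $[0,a]$, then by Poisson's formula $\Per_\tau F$ is a polynomial in $z$ of degree less than $a$. By the Cauchy--Schwarz inequality,
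\begin{equation}\label{perb}
\|\Per_\tau F\|^2\le C\int(1+|x|)^2|F(x)|^2dx .
\end{equation}

Let $K$ be continuous, with $|K(x)|\le C/(1+|x|)$. Let $a_n/n\to1$. Let $y_n(x)$ be uniformly bounded vector functions such that $y_n(x/n)\to y$ for every $x$. We claim that
\begin{equation}\label{profile}
\Per_\tau\big[K(x)R_\tau(a_nx)y_n(x)\big]=K(0)R_\tau\big(n\arg(\bar\tau z)\big)y+o(n^{-1/2}).
\end{equation}
By \eqref{perb}, $n$ times the squared norm of the difference is at most
\[
C\int\Big(1+\frac{|x|}n\Big)^2\Big|K\Big(\frac xn\Big)R_\tau\Big(\frac{a_nx}n\Big)y_n\Big(\frac xn\Big)-1_{\{|x|<\pi n\}}K(0)R_\tau(x)y\Big|^2dx .
\]
This tends to zero by the continuity of dilations in $L^2(\mathbb R)$ and by dominated convergence.

\smallskip
\emph{Step 2. Two kernels.} Let $\omega=\prod_\tau\ell_\tau^J$, where $J>|\alpha_{\tau p}|+1$ for all $\tau,p$. Let $\sigma_\tau(x)$ be the constant multiple of $\sigma(x)x^{-J}\omega(\tau e^{ix})$ with $\sigma_\tau(0)=1$. It is a Schwartz function with spectrum in $[0,n_0]$, where $n_0=J|\M|+1$. Define the diagonal matrices
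\[
K_\tau^\pm(x)=\sigma_\tau(x)\Big[\Lambda_\alpha(\tau e^{ix})(\Lambda_\alpha^\tau)^{-1}(-ix)^{-\alpha_\tau}\Big]^{\pm1}.
\]
The bracket is smooth near $0$ and equals $I$ at $0$. At every other point with $\tau e^{ix}\in\M$, the function $\sigma_\tau$ has a zero of order at least $J$. Hence $K_\tau^\pm$ are of class $C^1$, equal $I$ at $0$ and vanish at these other points. They decrease rapidly, together with their first derivatives.

\smallskip
\emph{Step 3. Orthogonality.} Put $a=n+n_0$ and
\[
e_n'=(\Phi_0^*)^{-1}\sum_\tau\Per_\tau\big[K_\tau^-(x)^*G_\tau R_\tau(ax)y_\tau\big].
\]
For $h\in\Pn$, unfolding the periodization gives the absolutely convergent integrals
\[
\int_{-\pi}^\pi(e_n')^*\Phi h\,d\lambda=\sum_\tau y_\tau^*\int_{\mathbb R}R_\tau(ax)^*G_\tau(-ix)^{\alpha_\tau}\Lambda_\alpha^\tau\,\sigma_\tau(x)h(\tau e^{ix})\,dx .
\]
The function $\sigma_\tau(x)h(\tau e^{ix})$ is a Schwartz function with spectrum in $[0,a]$. After the substitution $x\mapsto x/a$, each integral vanishes by \eqref{orth}. Thus $\Pi_ne_n'=e_n'$.

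Since $(\Phi_0(\tau)^*)^{-1}G_\tau=\Phi_0(\tau)$, formula \eqref{profile} gives $e_n'=e_n+o(n^{-1/2})$. Therefore $\Pi_ne_n=e_n+o(n^{-1/2})$.

Write $F_n\equiv F_n'$ if the distance from $F_n-F_n'$ to $\Phi\Pn$ is $o(n^{-1/2})$. It remains to prove that $\varphi/\nu_n\equiv e_n$.

\smallskip
\emph{Step 4. Approximating polynomials.} For $a\ge1$ put
\[
D_\tau=\Per_\tau\big[K_\tau^+(x)(-ix)^{-\vartheta}\big],\qquad
P_{\tau,a}=\Per_\tau\big[\sigma_\tau(x)(\Lambda_\alpha^\tau)^{-1}a^{\alpha_\tau+\vartheta I}E_\tau(ax)\big].
\]
The matrix $P_{\tau,a}$ is a polynomial of degree less than $a+n_0$. By the definitions of $K_\tau^+$ and $R_\tau$,
\begin{equation}\label{key}
D_\tau-\Lambda_\alpha P_{\tau,a}=a^\vartheta\Per_\tau\big[K_\tau^+(x)R_\tau(ax)\big].
\end{equation}
The right side is $O(a^{\vartheta-1/2})$ by \eqref{perb}. Letting $a\to\infty$, we see that $D_\tau\in H^2$. The argument of Step 2 shows that $\ell_\tau^\vartheta D_\tau$ is a diagonal $C^1$ function, equal to $I$ at $\tau$ and to $0$ at the other points of $\M$.

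\smallskip
\emph{Step 5. Cases (i) and (ii).} Here $\vartheta=0$. For each $p$, the $p$th diagonal entries of $\omega\Lambda_\alpha$ and of the matrices $D_\tau$ belong to $\W_+$ and have no common zero in the closed disc. They therefore satisfy a B\'ezout identity in the disc algebra. Approximate its coefficients uniformly by polynomials and divide by the resulting zero-free sum. This gives a B\'ezout identity with coefficients in $\W_+$.

Collect these identities into a diagonal matrix identity, and multiply it by $\Phi_0$ on the left and by $\Phi_0^{-1}$ on the right. We obtain
\begin{equation}\label{bez}
I=\omega\Phi Z_0+\sum_\tau\Phi_0D_\tau Z_\tau,\qquad Z_0,Z_\tau\in\W_+ .
\end{equation}
Evaluation at $\tau$ gives $Z_\tau(\tau)=\Phi_0(\tau)^{-1}$.

Let $\varphi_n$ be uniformly bounded vector polynomials of degree $o(n)$ such that
\begin{equation}\label{poly}
\varphi_n(\tau e^{ix/n})\to\Phi_0(\tau)y_\tau\qquad(x\in\mathbb R,\ \tau\in\M).
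\end{equation}
We show that $\varphi_n\equiv e_n$. Choose integers $l\to\infty$ with $l=o(n)$ such that $t_l(Z_0)$ and all $t_l(Z_\tau)$ are $o(n^{-1/2})$. Put $a=n-n_0-l-\deg\varphi_n$.

Multiply \eqref{bez} by $\varphi_n$ and replace each $Z$ by $Z^{[l]}$. The error is $o(n^{-1/2})$, because the other factors are bounded. The first term then lies in $\Phi\Pn$, and so does $\Phi P_{\tau,a}Z_\tau^{[l]}\varphi_n$. By \eqref{key} and \eqref{profile},
\[
\varphi_n\equiv\sum_\tau\Phi_0\Per_\tau\big[K_\tau^+(x)R_\tau(ax)\big]Z_\tau^{[l]}\varphi_n=e_n+o(n^{-1/2}).
\]

In case (i), take $\varphi_n=\varphi^{[j]}$, where $j\to\infty$, $j=o(n)$ and $t_j(\varphi)=o(n^{-1/2})$. Then $\varphi\equiv\varphi_n$, and \eqref{poly} holds by uniform convergence.

In case (ii), take $j=\lceil n/\log n\rceil$ and $\varphi_n=\varphi^{[j]}/\log n$. Since $t_j(\varphi)=O(j^{-1/2})$, we have $\varphi/\log n\equiv\varphi_n$. The sum $\sum_{0<k<j}z^k/k$ is bounded by $1+\log j$ on the circle and is uniformly bounded away from $z=1$. At $z=e^{ix/n}$ it equals $\log j+O(1)$ for each fixed $x$. So the $\varphi_n$ are uniformly bounded and satisfy \eqref{poly}.

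\smallskip
\emph{Step 6. Case (iii).} By case (i), $\|\Pi_ny\|\le C|y|n^{-1/2}$ for constant vectors $y$. For $k<n$ we have $z^k\Pn\subset\mathcal P_{2n}$. Hence every $F\in H^2$ satisfies
\[
\|\Pi_{2n}F\|\le t_n(F)+Cn^{-1/2}\sum_{k<n}|F_k|,\qquad
\sum_{0<k<n}|F_k|\le\sum_{2^j<n}2^{j/2}t_{2^j}(F).
\]
It follows that, for $0<s<1/2$,
\begin{equation}\label{jack}
t_n(F)=O(n^{-s})\quad\text{implies}\quad\|\Pi_nF\|=O(n^{-s}).
\end{equation}

By Step 4, $\Phi_0D_\tau y_\tau=\rho_\tau\ell_\tau^{-\vartheta}$, where $\rho_\tau\in\W$ and $\rho_\tau(\tau)=\Phi_0(\tau)y_\tau$. By Lemma \ref{prod} and (iii), the function $F=\varphi-\sum_\tau\Phi_0D_\tau y_\tau\in H^2$ has $t_n(F)=O(n^{\vartheta-1/2-\eps})$. We may take $\eps<\vartheta$, so \eqref{jack} gives $n^{-\vartheta}F\equiv0$. Finally, \eqref{key} with $a=n-n_0$ and \eqref{profile} give $n^{-\vartheta}\sum_\tau\Phi_0D_\tau y_\tau\equiv e_n$.
\end{proof}

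\noindent\emph{Proof of Lemma \ref{local}, part 2.}
If $G_\tau=I$, the problem \eqref{Q} splits into scalar problems. The bounds then follow from $\lambda_{\min}I\le G_\tau\le\lambda_{\max}I$. If $G_\tau$ commutes with $\alpha_\tau$, the substitution $F\mapsto G_\tau^{1/2}F$ reduces the problem to $G_\tau=I$, and $G_\tau$ commutes with $\diag(E_{\alpha_{\tau p},\vartheta})$. So it suffices to treat $T=1$, $G_\tau=1$, $\alpha_\tau=a$.

We apply Lemma \ref{transfer} with $\M=\{1\}$, $\Phi=(1-z)^a$ and $\varphi=(1-z)^{-\vartheta}$, and compute $\Pi_n\varphi$ directly. Consider the classical circular Jacobi polynomials
\[
\psi_k(z)=\sum_{j=0}^k\binom kj\frac{(a+1)_j}{(2a+1)_j}(z-1)^j .
\]
For $t<1/2$, formula \eqref{beta} for the constant term and the Chu--Vandermonde identity give
\[
\big\langle\Phi\psi_k,(1-z)^{-t}\big\rangle=\frac{\Gamma(1+a-t)}{\Gamma(1+a)\Gamma(1-t)}\,\frac{(a+t)_k}{(2a+1)_k}.
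\]
Taking $t=-a-j$ with $0\le j\le k$, we see that the functions $\Phi\psi_k$ are orthogonal and that
\[
\|\Phi\psi_k\|^2=\frac{\Gamma(1+2a)}{\Gamma(1+a)^2}\,\frac{k!}{(2a+1)_k}.
\]
They are complete in $H^2$, because $\Phi$ is outer. With $\beta=a+\vartheta$ we obtain
\[
\|\Pi_n\varphi\|^2=\frac{\Gamma(1+a-\vartheta)^2}{\Gamma(1-\vartheta)^2\Gamma(1+2a)}\sum_{k\ge n}\frac{(\beta)_k^2}{k!\,(2a+1)_k}
=\big(\Omega(a,\vartheta)+o(1)\big)n^{2\vartheta-1}.
\]
By Lemma \ref{transfer}, the minimum in \eqref{Q} for $y=1$ is $\Omega(a,\vartheta)$.

Let $c_0$ be the factor in front of the sum in \eqref{E}. Then $\Pi_n\varphi=\varphi-\Phi h$, where
\[
h=c_0\sum_{k<n}\frac{(\beta)_k}{k!}\psi_k
=c_0\sum_{j<n}\frac{(a+1)_j(\beta)_j}{(2a+1)_j\,\Gamma(\beta+j+1)}\,\frac{\Gamma(n+\beta)}{\Gamma(n-j)}\,\frac{(z-1)^j}{j!}.
\]
The ratio $\Gamma(n+\beta)/\Gamma(n-j)$ is at most $Cn^{\beta+j}$, and it is asymptotic to $n^{\beta+j}$ for fixed $j$. Hence $n^{-\beta}h(e^{ix/n})\to E_{a,\vartheta}(x)$. So for $x\ne0$ the function $n^{-\vartheta}(\Pi_n\varphi)(e^{ix/n})$ tends to $(-ix)^{-\vartheta}-(-ix)^aE_{a,\vartheta}(x)$. By Lemma \ref{transfer} it also tends to $R_\tau$ locally in $L^2$. This identifies the minimizer. \hfill$\square$

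\medskip
\noindent\emph{Proof of Theorem \ref{main}.}
If $\sum_k(k+1)|h_k|<\infty$, then $\|\Pi_n\Phi h\|\le\|\Phi\|\sum_{k\ge n}|h_k|=O(1/n)$. This applies to $h=A^{(1)}$ and to $h=\chi^{-1}XA$. By \eqref{loss},
\begin{equation}\label{red}
\Phi(h_\infty-h_n)=\Pi_nu^\circ+O(1/n).
\end{equation}
We have $u^\circ=P_+v^\circ$, where $v^\circ=v-\Phi\chi^{-1}XA$. Using $\Phi=(\Phi^*)^{-1}w$, condition (F) and Lemma \ref{fact}, we find
\[
v^\circ=(\Phi_0^*)^{-1}\Big[\Lambda_{\varrho-c}^*\,\tilde g\,\Lambda_{-c}(I-X)-\Lambda_{\varrho-b}^*\,\tilde f\,\Lambda_{-b}X\Big]A .
\]

Take a smooth partition of unity indexed by $\M$, whose member with index $\tau$ equals $1$ near $\tau$ and $0$ near the other points of $\M$. Localize at $\tau$, and consider the entry $(p,q)$ of the bracket. By the choice of $X$, one of its two terms contains the factor $\ell_\tau^J$ and so belongs to $\W$. In the other term the factor $X_q$ or $1-X_q$ equals $1$ at $\tau$. Also $A\in C^1$ by \eqref{mom}. Thus, modulo $\W$,
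\begin{equation}\label{dec}
v^\circ=\sum_{\tau,p,q}\rho_{\tau pq}k_{\tau pq},\qquad
k_{\tau pq}=\overline{\ell_\tau^{\,\gamma_{\tau q}-\theta_{\tau pq}}}\;\ell_\tau^{-\gamma_{\tau q}}.
\end{equation}
The sum is over $q$ with $A_q\not\equiv0$. The vector functions $\rho_{\tau pq}$ belong to $\W$, and
\[
\rho_{\tau pq}(\tau)=S_{\tau pq}A_q(\tau)\,(\Phi_0(\tau)^*)^{-1}\vec\delta_p,
\]
where $\vec\delta_p$ is the $p$th coordinate vector.

If $\gamma_{\tau q}\le0$, then $k_{\tau pq}$ is a product of two elements of $\W$. If $\theta_{\tau pq}<0$, then $k_{\tau pq}\in\W$ by \eqref{beta}. In each remaining term write $\delta=\theta_{\tau pq}\in[0,\theta]$ and $\gamma=\gamma_{\tau q}$, and drop the indices. By Lemma \ref{prod}, replacing $\rho$ by $\rho(\tau)$ changes the term by a function with $t_n=O(n^{\delta-1/2-\eps})$. Comparing coefficients by \eqref{betaas}, we have, modulo $\W_+$,
\[
P_+k=\frac{\sin\pi\gamma}{\pi}\log\frac1{\ell_\tau}\quad(\delta=0),\qquad
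P_+k=\frac{\sin\pi\gamma}{\sin\pi\delta}\,\ell_\tau^{-\delta}\quad(\delta>0).
\]
In particular, a term with $\delta<\theta$ contributes a function with $t_n=O(n^{\delta-1/2})$.

Now use \eqref{ampl} and the identity $(\Phi_0(\tau)^*)^{-1}=\Phi_0(\tau)G_\tau^{-1}$. With the vectors $y_\tau$ of Section 3, we conclude the following.
\begin{itemize}
\item If $\theta<0$, then $u^\circ\in\W_+$, and it satisfies condition (i) of Lemma \ref{transfer}.
\item If $\theta=0$, then $u^\circ$ satisfies (ii).
\item If $\theta>0$, then $\pi^{-1}\sin(\pi\theta)\,u^\circ$ satisfies (iii) with $\vartheta=\theta$.
\end{itemize}
In every case $\Pi_nu^\circ=L_n\big(e_n+o(n^{-1/2})\big)$. Together with \eqref{red} and \eqref{loss}, this proves \eqref{mainchar} and \eqref{mainerr}. The positivity criterion follows from the bounds in Lemma \ref{local}. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{common}.}
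By Lemma \ref{local}, $Q_\tau(y)=\Omega(\alpha_\tau,\vartheta)\,y^*G_\tau y$. If $\theta<0$, then $y_\tau^*G_\tau y_\tau=|u^\circ(\tau)|^2$.

Let $\theta\ge0$. Then $y_\tau=0$ outside $\M_\theta$. Treating the matrices $\Lambda^\tau$ as scalars, we have $U_\tau=|\Lambda^\tau_{-\varrho}|^2G_\tau$ and $V_\tau=\pm|\Lambda^\tau_{-\kappa}|^2\Sigma(\tau)$. So \eqref{ampl} gives $y_\tau^*G_\tau y_\tau=N_\tau$ on $\M_\theta$. The three formulas now follow from \eqref{mainerr}, \eqref{Om} and $\pi/\sin\pi\theta=\Gamma(\theta)\Gamma(1-\theta)$.

For $\theta\ge0$ and $\tau\in\M_\theta$ we have $\alpha_\tau+\theta=m_\tau-2(\varrho_\tau-\gamma_\tau)$ and $0\le\varrho_\tau-\gamma_\tau\le\gamma_\tau<1/2$. Hence $\alpha_\tau+\theta=0$ only if $m_\tau=0$ and $b_\tau=c_\tau$. Also $N_\tau=0$ only if $V_\tau A(\tau)=0$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{arima}.}
Here $\alpha=0$ and $\Phi=\Phi_0$. Since $A^{(1)}$ is a polynomial, $\Delta_n-\Delta_\infty=\|\Pi_nu\|^2$ for large $n$.

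The only non-smooth factors in $w$ are $|\ell_\tau|^{2m_\tau-2c_\tau}$ with $c_\tau>0$. Since $m_\tau\ge1$, their coefficients are $O(|k|^{\theta-2})$ by \eqref{beta}. Hence $w\in W^s$ with $s=1-\theta$, and $\Phi^{\pm1}\in W^s$ by \eqref{tailfact}. Choose integers $l\to\infty$ with $l=o(n)$ and $l^{-s}=o(n^{\theta-1/2})$.

A partition of unity gives
\[
v=\sum_\tau\rho_\tau k_\tau,\qquad k_\tau=\overline{\ell_\tau^{\,m_\tau-c_\tau}}\,\ell_\tau^{-c_\tau},
\]
where $\rho_\tau\in W^s$ and $|\rho_\tau(\tau)|^2=A(\tau)^*V_\tau U_\tau^{-1}V_\tau A(\tau)$. The functions $k_\tau$ are bounded, so replacing $\rho_\tau$ by $\rho_\tau^{[l]}$ changes $v$ by $o(n^{\theta-1/2})$. If $c_\tau=0$, then $k_\tau$ has no coefficients of positive index. By \eqref{betaas} and the absolute convergence of the series of $\rho_\tau$, uniformly in $j\ge n$,
\[
\Big(\sum_\tau\rho_\tau^{[l]}k_\tau\Big)_j=\Gamma(1-\theta)\,j^{\theta-1}\Big(\sum_{\tau\in\M_\theta}\bar\tau^{\,j}\,\frac{\sin\pi c_\tau}{\pi}\,\rho_\tau(\tau)+o(1)\Big).
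\]
Sum the squared moduli over $j\ge n$. By summation by parts, the cross terms between different points are $O(n^{2\theta-2})$. Therefore
\begin{equation}\label{tailu}
t_n(u)^2=\frac{\Gamma(1-\theta)^2}{1-2\theta}\,n^{2\theta-1}\Big(\sum_{\tau\in\M_\theta}N_\tau+o(1)\Big).
\end{equation}
In particular $u\in\W_+$, so $u$ and its partial sums are uniformly bounded.

It remains to compare $\|\Pi_nu\|$ with $t_n(u)$. The polynomial $(\Phi^{-1})^{[l]}u^{[n-l]}$ belongs to $\Pn$, which gives
\[
\|\Pi_nu\|\le t_{n-l}(u)+Ct_l(\Phi^{-1}).
\]
Conversely, $h=\Phi^{-1}(u-\Pi_nu)$ belongs to $\Pn$, so $\Phi^{[l]}h\in\mathcal P_{n+l}$. Since $\Phi^{[l]}\to\Phi$ uniformly,
\[
t_{n+l}(u)\le\|\Pi_nu\|+\|(\Phi-\Phi^{[l]})h\|\le(1+o(1))\|\Pi_nu\|+Ct_l(\Phi).
\]
Both $t_l(\Phi)$ and $t_l(\Phi^{-1})$ are $o(n^{\theta-1/2})$, so the theorem follows from \eqref{tailu}. \hfill$\square$

\begin{thebibliography}{99}

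\bibitem{Ad} R.~K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence, \emph{Ann. Statist.} 2 (1974), 1095--1107.

\bibitem{Akh} N.~I. Akhiezer, \emph{Theory of Approximation}, Ungar, New York, 1956.

\bibitem{BG} N.~M. Babayan and M.~S. Ginovyan, Asymptotic behavior of the prediction error for stationary sequences, \emph{Probab. Surv.} 20 (2023), 664--721.

\bibitem{Bell} W. Bell, Signal extraction for nonstationary time series, \emph{Ann. Statist.} 12 (1984), 646--664.

\bibitem{BS} A. B\"ottcher and B. Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed., Springer, Berlin, 2006.

\bibitem{Bur} J.-F. Burnol, A lower bound in an approximation problem involving the zeros of the Riemann zeta function, \emph{Adv. Math.} 170 (2002), 56--70.

\bibitem{CK} P. Chigansky and M. Kleptsyna, Asymptotic analysis of the finite predictor for fractional Gaussian noise, arXiv:2504.01562, 2025.

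\bibitem{DIK} P. Deift, A. Its and I. Krasovsky, Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities, \emph{Ann. of Math.} 174 (2011), 1243--1299.

\bibitem{FO} P.~H. Franses and M. Ooms, A periodic long-memory model for quarterly UK inflation, \emph{Int. J. Forecast.} 13 (1997), 117--126.

\bibitem{GR} U. Grenander and M. Rosenblatt, An extension of a theorem of G. Szeg\H{o} and its application to the study of stochastic processes, \emph{Trans. Amer. Math. Soc.} 76 (1954), 112--126.

\bibitem{Hos} J.~R.~M. Hosking, Fractional differencing, \emph{Biometrika} 68 (1981), 165--176.

\bibitem{In} A. Inoue, Asymptotic behavior for partial autocorrelation functions of fractional ARIMA processes, \emph{Ann. Appl. Probab.} 12 (2002), 1471--1491.

\bibitem{IKP} A. Inoue, Y. Kasahara and M. Pourahmadi, Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes, \emph{Bernoulli} 24 (2018), 1202--1232.

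\bibitem{LL} E. Levin and D.~S. Lubinsky, $L_p$ Christoffel functions, $L_p$ universality, and Paley--Wiener spaces, \emph{J. Anal. Math.} 125 (2015), 243--283.

\bibitem{LM20} M. Luz and M. Moklyachuk, Minimax-robust forecasting of sequences with periodically stationary long memory multiple seasonal increments, arXiv:2007.11581, 2020.

\bibitem{LM21} M. Luz and M. Moklyachuk, Robust filtering of sequences with periodically stationary multiplicative seasonal increments, arXiv:2110.07189, 2021.

\bibitem{LM23} M. Luz and M. Moklyachuk, Filtering problem for sequences with periodically stationary multiseasonal increments with spectral densities allowing canonical factorizations, arXiv:2304.13683, 2023.

\bibitem{McE} T. McElroy, Matrix formulas for nonstationary ARIMA signal extraction, \emph{Econometric Theory} 24 (2008), 988--1009.

\bibitem{WM} N. Wiener and P. Masani, The prediction theory of multivariate stochastic processes, I, \emph{Acta Math.} 98 (1957), 111--150.

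\bibitem{Yang} J. Yang, On the asymptotic behavior of a finite section of the optimal causal filter, arXiv:2302.02613, 2023.

\end{thebibliography}

\end{document}
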